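# CONVERGENCE OF A SPLITTING METHOD FOR LOW-RANK AND SPARSE RECOVERY BELOW THE WORST-CASE PROXIMAL THRESHOLD, WITH SMALL PENALTY AND ZERO START

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tao and Yuan proved that their variant alternating splitting augmented Lagrangian method (VASALM) for low-rank and sparse recovery converges when its proximal parameter satisfies $\eta>2$. The best known range is $\eta>3/2$, which is optimal for general separable convex programs. We go below this bound for the recovery model, when the method starts at the origin with a small fixed penalty. For arbitrary data, it converges if $\eta>3\chi/4$, where $\chi\le2$ measures the coupling of the two components along a dual trajectory. For incoherent data, under explicit conditions on the sampling, the outliers and the noise, it converges for any prescribed $\eta>3/4$. At fixed rank, incoherence and sampling rate, a constant fraction of adversarial outliers is allowed. The constant $3/4$ cannot be lowered, and neither the restriction on the start nor that on the penalty can be dropped. We also determine exactly when the method converges from every start, including the critical case $\eta=3/2$.

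**Key words.** Matrix recovery, sparse, low rank, augmented Lagrangian method, proximal parameter, incoherence.

**AMS subject classifications.** 90C06, 90C25, 65K05

## 1. Introduction

Separating a data matrix into a low-rank part and a sparse part is the central task of robust principal component analysis [7, 9]. When only the entries in a nonempty set $\Omega$ are observed, and these are noisy, Tao and Yuan [19] proposed the model
$$\min_{A,E,Z}\ \|A\|_*+\tau\|E\|_1\quad\text{s.t.}\quad A+E+Z=M,\quad Z\in\mathbf B:=\{Z:\|P_\Omega Z\|_F\le\delta\}.\tag{1.1}$$
Here $P_\Omega$ sets the entries outside $\Omega$ to zero, $M=P_\Omega M\in\mathbb R^{m\times n}$, $\tau>0$ and $\delta\ge0$. With a penalty $\beta>0$ and a proximal parameter $\eta>0$, their VASALM is
$$\begin{cases}
Z^{k+1}=\operatorname{Proj}_{\mathbf B}(M-A^k-E^k+\Lambda^k/\beta),\\
\tilde\Lambda^k=\Lambda^k-\beta(A^k+E^k+Z^{k+1}-M),\\
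E^{k+1}=\mathcal S_{\tau/\beta\eta}(E^k+\tilde\Lambda^k/\beta\eta),\qquad A^{k+1}=\mathcal D_{1/\beta\eta}(A^k+\tilde\Lambda^k/\beta\eta),\\
\Lambda^{k+1}=\tilde\Lambda^k+\beta(E^k-E^{k+1})+\beta(A^k-A^{k+1}),
\end{cases}\tag{1.2}$$
where $\mathcal S$ and $\mathcal D$ soft-threshold the entries and the singular values. For $\eta=1$, the updates of $E$ and $A$ minimize the augmented Lagrangian in parallel, with no proximal term. We say that VASALM *converges* if the whole sequence converges to a primal-dual solution of (1.1).

The main theorem of [19], Theorem 6.5 in the 2009 preprint, gives convergence for $\eta>2$. He and Yuan [14] reduced this to $\eta>3/2$ and showed that the bound is optimal for general three-block problems. The same threshold appears for linearized ADMM [13], and as the step size bound $4/3$ for the Chambolle–Pock method [1, 17]. At the threshold, [1] proves that iterates two steps apart approach each other, and gives a nonconvergent example. Nevertheless, most VASALM experiments in [19] use $\eta=1.3$. This suggests that the structure of (1.1) allows more. We prove the following.

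* **Every start (Theorem 5.1).** For $\eta=3/2$, VASALM converges from every start unless (1.1) has two solutions of a specified form, and this criterion is exact. For $\eta<3/2$, it diverges from some start on every instance.
* **Zero start, arbitrary data (Theorem 6.2).** If $\eta>3\chi/4$, VASALM converges for all sufficiently small $\beta$. Neither uniqueness nor strict complementarity is assumed.
* **Zero start, incoherent data (Theorem 6.4).** Under (A1)–(A5) below, whose smallness constant depends only on $\eta$, the condition $\eta>3/4$ suffices. This halves the best known bound and includes $\eta=1$. Theorem 7.1 shows that $3/4$ is optimal.

The noise condition in Theorem 6.4 requires $\delta$ to be small and to overestimate the actual noise. We do not claim that our ranges of penalty and rank cover the experiments of [19].

Several earlier ideas are related to the analysis. Near-orthogonality of the constraint blocks is known to stabilize parallel splitting [11], but in (1.1) the blocks are identical. Operators restricted to active subspaces govern the local behavior of primal-dual methods [18], whereas we need control along the whole path from the origin. Our energy inequality adapts those of [1, 13, 14] to a moving reference point. The dual trajectory is an inverse scale space flow [6], and the certificates in Section 6.3 are least-squares certificates in the style of [8, 9, 15].

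Sections 2 and 3 contain preliminaries and a reformulation, and Section 4 proves the energy inequality. Sections 5 and 6 treat arbitrary starts and the zero start. Section 7 proves sharpness, and Section 8 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Frobenius norm of a matrix or a pair of matrices, and for the induced operator norm. The spectral and entrywise maximum norms are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Let $\mathcal H$ be the space of matrices supported on $\Omega$. For $x=(A,E)$ and $Y\in\mathcal H$, put
$$f(x)=\|A\|_*+\tau\|E\|_1,\qquad Kx=P_\Omega(A+E),\qquad h(Y)=\delta\|Y\|-\langle M,Y\rangle .$$
Then $K^*Y=(Y,Y)$ and $KK^*=2I$ on $\mathcal H$. Let
$$\mathcal Y=\{Y\in\mathcal H:\|Y\|_2\le1,\ \|Y\|_\infty\le\tau\}.$$
For $Y\in\mathcal Y$, the quantity $\operatorname{gap}_Y(x)=f(x)-\langle Y,Kx\rangle$ is nonnegative, and it vanishes exactly when $K^*Y\in\partial f(x)$. The origin is interior to both norm balls, so the normal cone of $\mathcal Y$ in $\mathcal H$ is
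$$N_{\mathcal Y}(Y)=\{Kx:\operatorname{gap}_Y(x)=0\}.\tag{2.1}$$
We use two seminorms of $x$:
$$a_Y(x)=\|A-YA^TY\|,\qquad b_Y(x)=\sum_{i,j}(\tau-|Y_{ij}|)\,|E_{ij}|.$$

**Lemma 2.1.** *For $Y,Y'\in\mathcal Y$ and all $x$,*
$$a_Y(x)^2\le8\|x\|\operatorname{gap}_Y(x),\qquad b_Y(x)\le\operatorname{gap}_Y(x),$$
$$|a_Y(x)-a_{Y'}(x)|\le2\|Y-Y'\|\|x\|,\qquad|b_Y(x)-b_{Y'}(x)|\le\|Y-Y'\|\|x\|.$$

*Proof.* Only the first inequality is not immediate. Let $A=\sum\sigma_iu_iv_i^T$ be a singular value decomposition. Then
$$A-YA^TY=\sum\sigma_i(u_i-Yv_i)v_i^T+Y\sum\sigma_iv_i(v_i-Y^Tu_i)^T.$$
The $v_i$ are orthonormal, so each of the two terms has squared norm at most
$$2\sum\sigma_i^2(1-u_i^TYv_i)\le2\|A\|_2(\|A\|_*-\langle Y,A\rangle).\qquad\square$$

**Lemma 2.2.** *Let $\varphi$ be a closed proper convex function on a Euclidean space, with a minimizer, and let $g\in\partial\varphi(0)$. The solution of $\dot Y\in-\partial\varphi(Y)$, $Y(0)=0$, converges to a minimizer as $t\to\infty$. Moreover,*
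$$\|(\operatorname{prox}_{\beta\varphi})^k(0)-Y(k\beta)\|\le2\beta\sqrt k\,\|g\|.$$

*Proof.* The first assertion is Bruck's theorem [5]. The second is the Crandall–Liggett estimate [10]. $\square$

## 3. Reformulation and optimality

Call $(\bar x,\bar Y)$ a *saddle point* if
$$K^*\bar Y\in\partial f(\bar x),\qquad-K\bar x\in\partial h(\bar Y).\tag{3.1}$$
With $\bar Z=M-\bar A-\bar E$ and multiplier $\bar Y$, these are the optimality conditions of (1.1). By (2.1), the optimal multipliers are the minimizers of $h$ on the compact set $\mathcal Y$, so saddle points exist. Every optimal $\bar E$ lies in $\mathcal H$.

Multiplying $A,E,Z,M,\delta$ by $\beta$ turns (1.2) into the same iteration with penalty one. **In the proofs we use this scaling unless stated otherwise.**

Put $x^k=(A^k,E^k)$, $d^k=x^{k+1}-x^k$, $\lambda^k=P_\Omega\Lambda^k$ and $y^k=\tilde\Lambda^k$. The first two lines of (1.2) give $y^k\in\mathcal H$. By Moreau's identity, (1.2) becomes the Chambolle–Pock iteration
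$$y^k=\operatorname{prox}_h(\lambda^k-Kx^k),\qquad x^{k+1}=\operatorname{prox}_{f/\eta}(x^k+K^*y^k/\eta),\qquad\lambda^{k+1}=y^k-Kd^k.\tag{3.2}$$
Consequently,
$$\begin{gathered}w^k:=\lambda^k-Kx^k-y^k\in\partial h(y^k),\qquad g^{k+1}:=K^*y^k-\eta d^k\in\partial f(x^{k+1}),\\ z^k:=\lambda^k-\lambda^{k+1}=Kx^{k+1}+w^k.\end{gathered}\tag{3.3}$$
Outside $\Omega$, $\Lambda^{k+1}$ equals $A^k+E^k-A^{k+1}-E^{k+1}$. Also $Z^{k+1}=M-A^{k+1}-E^{k+1}+\Lambda^k-\Lambda^{k+1}$. Hence VASALM converges if and only if $(x^k,\lambda^k)$ converges to a saddle point.

The *zero start* is $A^0=E^0=\Lambda^0=0$. In this case we put $x^{-1}=0$, $y^{-1}=0$ and $g^0=0\in\partial f(x^0)$.

## 4. Contractive properties

A *reference sequence* consists of $\hat Y^0\in\mathcal Y$ and triples $(\hat x^k,\hat Y^k,\hat w^k)$, $k\ge1$, such that
$$\hat Y^k\in\mathcal Y,\qquad\operatorname{gap}_{\hat Y^k}(\hat x^k)=0,\qquad\hat w^k\in\partial h(\hat Y^k).$$
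For such a sequence, define
$$\hat z^k=K\hat x^{k+1}+\hat w^{k+1},\qquad\gamma^k=\hat Y^{k+1}-\hat Y^k+\hat z^k,$$
$$e^k=\lambda^k-\hat Y^k,\qquad q^k=z^k-\hat z^k,\qquad G_k=\operatorname{gap}_{\hat Y^k}(x^k).$$
The defects $\gamma^k$ vanish when the reference is generated by the exact augmented Lagrangian method. Fix a point $x^\circ$ and a number $s\ge\eta$, and put
$$\alpha=3\eta-\tfrac94s,\qquad B(u)=s\|u\|^2-\|Ku\|^2,\qquad\Theta(u)=\tfrac12(s-\eta)\|u\|^2+\tfrac12B(u),$$
$$\Psi_k=\|e^k\|^2+\eta\|x^k-x^\circ\|^2+\Theta(d^{k-1}).$$
The form $B$ takes negative values when $s<2$.

**Lemma 4.1.** *For $k\ge1$, and for $k=0$ under the zero start,*
$$\begin{aligned}
&\Psi_{k+1}+2G_{k+1}+\alpha\|d^k\|^2+\|q^k-\tfrac12Kd^k\|^2+\tfrac{s-\eta}2\|d^k+d^{k-1}\|^2+\tfrac14B(d^k)+\tfrac12B(d^k-d^{k-1})\\
&\qquad\le\Psi_k+\|e^k-\gamma^k\|^2-\|e^k\|^2+\langle d^k,\,2\eta(\hat x^{k+1}-x^\circ)-K^*\hat z^k\rangle .
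\end{aligned}\tag{4.1}$$

*Proof.* Write $d=d^k$, $d'=d^{k-1}$ and $q=q^k$. Convexity of $f$ and monotonicity of $\partial h$ give
$$G_{k+1}\le\langle g^{k+1}-K^*\hat Y^{k+1},x^{k+1}-\hat x^{k+1}\rangle,\qquad0\le\langle y^k-\hat Y^{k+1},w^k-\hat w^{k+1}\rangle .$$
Adding these and using $y^k-\hat Y^{k+1}=e^{k+1}+Kd$, we obtain
$$G_{k+1}\le\langle e^{k+1}+Kd,q\rangle-\eta\langle d,x^{k+1}-\hat x^{k+1}\rangle .$$
Since $e^{k+1}+q=e^k-\gamma^k$, this is equivalent to
$$\begin{aligned}2G_{k+1}+\|e^{k+1}\|^2+\eta\|x^{k+1}-x^\circ\|^2\le{}&\|e^k-\gamma^k\|^2+\eta\|x^k-x^\circ\|^2+2\eta\langle d,\hat x^{k+1}-x^\circ\rangle\\&-\|q-\tfrac12Kd\|^2+\tfrac14\|Kd\|^2-\eta\|d\|^2+\langle z^k-\hat z^k,Kd\rangle .\end{aligned}$$
Next, $\langle g^{k+1}-g^k,d\rangle\ge0$ and $y^k-y^{k-1}=-z^k+K(d-d')$. Therefore
$$\langle z^k,Kd\rangle\le\langle K(d-d'),Kd\rangle-\eta\langle d-d',d\rangle .$$
The assertion now follows from the identity
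$$\begin{aligned}&\tfrac14\|Kd\|^2-\eta\|d\|^2+\langle K(d-d'),Kd\rangle-\eta\langle d-d',d\rangle\\&\qquad=\Theta(d')-\Theta(d)-\alpha\|d\|^2-\tfrac{s-\eta}2\|d+d'\|^2-\tfrac14B(d)-\tfrac12B(d-d').\qquad\square\end{aligned}$$

A saddle point gives the *constant reference* $(\bar x,\bar Y,-K\bar x)$, with $\hat Y^0=\bar Y$ and $x^\circ=\bar x$. For this reference, $q^k=z^k$ and the right side of (4.1) is $\Psi_k$.

**Corollary 4.2.** *For any $\eta>0$, if $\sum\|d^k\|^2<\infty$, then VASALM converges.*

*Proof.* Use a constant reference and $s=\max\{2,\eta\}$, so that $B\ge0$. By (4.1),
$$\Psi_{k+1}+\|z^k-\tfrac12Kd^k\|^2\le\Psi_k+|\alpha|\|d^k\|^2.$$
Thus $\Psi_k$ converges, the iterates are bounded, and $z^k\to0$. By (3.3), each cluster point is a saddle point. Taking one as the reference gives $\Psi_k\to0$. $\square$

## 5. Convergence from arbitrary starts

Call (1.1) *degenerate* if it has two solutions $(A,E)$ and $(A+D,E-D)$ with $D\ne0$, where for $\delta>0$ we also require $D$ to be a scalar multiple of an optimal multiplier.

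Let $g_{\max}$ be the maximum of $\|Kg\|_2$ over all subgradients $g$ of $f$. Under full observation, $g_{\max}\le1+\tau\sqrt{mn}$.

**Theorem 5.1.** *Fix the data of (1.1) and $\beta>0$. VASALM converges from every start if and only if either $\eta>3/2$, or $\eta=3/2$ and (1.1) is not degenerate.*

*For $\eta<3/2$ there is also a constant $C_\eta$, depending only on $\eta$, such that the iterates from the zero start are unbounded whenever*
$$\beta\|M\|_2>C_\eta(\beta\delta+g_{\max}).\tag{5.1}$$

*Proof.* *The case $\eta>3/2$.* This is known [14]. It also follows from (4.1) and Corollary 4.2, since $s=\max\{2,\eta\}$ gives $\alpha>0$.

*The case $\eta=3/2$.* Take $s=2$ and a constant reference. Then $\alpha=0$, $B\ge0$ and $\Psi_k$ is nonincreasing. Moreover,
$$B(d^k)\to0,\qquad d^k+d^{k-1}\to0,\qquad z^k-\tfrac12Kd^k\to0 .$$
Along a subsequence, let $(x^k,\lambda^k,d^k)\to(x,\lambda,d)$, with $x=(A,E)$. Since $B(d)=0$, we have $d=(D,D)$ with $D\in\mathcal H$. Put $\bar Y=\lambda-D/2$. Along the same subsequence, $d^{k+1}\to-d$, $z^k\to D$ and $z^{k+1}\to-D$. Hence (3.2) and (3.3) give
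$$y^k\to\bar Y+\tfrac32D,\qquad y^{k+1}\to\bar Y-\tfrac32D,\qquad g^{k+1},g^{k+2}\to K^*\bar Y,\qquad w^k,w^{k+1}\to-Kx-D.$$
It follows that
$$K^*\bar Y\in\partial f(x)\cap\partial f(x+d),\qquad-Kx-D\in\partial h(\bar Y+\tfrac32D)\cap\partial h(\bar Y-\tfrac32D).\tag{5.2}$$
By convexity, $-Kx-D\in\partial h(\bar Y)$. Since $f$ is separable, both $(A+D,E)$ and $(A,E+D)$ are solutions with multiplier $\bar Y$.

If $\delta>0$ and $D\ne0$, the two matrices $\bar Y\pm\frac32D$ share a subgradient of the Frobenius norm. They therefore lie on one ray from the origin, and $D$ is a multiple of $\bar Y$. So in a nondegenerate problem $D=0$, and $(x,\lambda)$ is a saddle point. Taking it as the reference gives $\Psi_k\to0$.

Conversely, let $(A,E)$ and $(A+D,E-D)$ witness degeneracy, with multiplier $\bar Y$. The solution set is convex, so we may take $D$ small. Then (5.2) holds for $x=(A,E-D)$ and $d=(D,D)$. Substitution in (3.2) shows that $(x,\bar Y+D/2)$ and $(x+d,\bar Y-D/2)$ form a cycle of period two.

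*The case $\eta<3/2$.* For $t>1$ put
$$\kappa=\sqrt{t/(t-1)},\qquad\varrho=t-1+\sqrt{t(t-1)}.\tag{5.3}$$
Then $t+\kappa(t-1)=1+\varrho=\kappa\varrho$. Take $t=2/\eta>4/3$, so that $\varrho>1$. With $\xi^k=Kx^k-M$, we have $y^k=\lambda^k-\xi^k-\zeta^k$ for some $\|\zeta^k\|\le\delta$, and
$$\xi^{k+1}=\xi^k+ty^k-Kg^{k+1}/\eta,\qquad\lambda^{k+1}=(1-t)y^k+Kg^{k+1}/\eta .$$
Thus $\psi^k=\xi^k-\kappa\lambda^k$ satisfies
$$\psi^{k+1}=-\varrho\psi^k-(1+\varrho)\zeta^k-(1+\kappa)Kg^{k+1}/\eta .$$
Put $C_\eta=\max\{1+\varrho,(1+\kappa)/\eta\}/(\varrho-1)$. If $\|\psi^0\|_2>C_\eta(\delta+g_{\max})$, then $\|\psi^k\|_2\to\infty$. This holds for a suitable start on every instance. For the zero start, undoing the scaling turns the condition into (5.1). $\square$

*Remark.* Suppose that $\delta>0$ and (1.1) is degenerate. By Lemma 2.1, $\bar Y=\bar Y\bar Y^T\bar Y\neq0$ and all entries of $\bar Y$ lie in $\{0,\pm\tau\}$. Thus $\tau^2$ is the rank of $\bar Y$ divided by its number of nonzero entries. For fixed $m,n$ and all but finitely many $\tau$, the choice $\eta=3/2$ therefore converges for all $M$, $\Omega$, $\delta>0$, $\beta>0$ and all starts.

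## 6. Convergence from the origin

### 6.1. Tracking a reference sequence

We replace the inequality $\|Ku\|^2\le2\|u\|^2$ by the following condition at a point $Y\in\mathcal Y$:
$$\|Ku\|^2\le s\|u\|^2+L\big(a_Y(u)^2+\|u\|\,b_Y(u)\big)\qquad\text{for all }u.\tag{6.1}$$
The gaps in (4.1) absorb the last term as long as the scaled primal iterates are small. The next lemma shows that they stay small.

**Lemma 6.1.** *Let $\eta<s<4\eta/3$ and $L>0$. There is $\omega_0>0$, depending only on $(\eta,s,L)$, with the following property. Let $\beta=1$, and suppose that a reference sequence satisfies:*

1. *$\hat Y^0=0$, and (6.1) holds at $\hat Y^k$ for every $k\ge1$;*
2. *for some $N$ and some saddle point, $(\hat x^k,\hat Y^k,\hat w^k)=(\bar x,\bar Y,-K\bar x)$ for all $k>N$;*
3. *for some $x^\circ$,*
$$\omega:=\|x^\circ\|+\|\bar x\|+\sum_{k=0}^N\|\gamma^k\|+\Big(\sum_{k=0}^{N-1}\big(\|\hat x^{k+1}-x^\circ\|^2+\|\hat z^k\|^2\big)\Big)^{1/2}\le\omega_0 .$$

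*Then VASALM converges from the zero start.*

*Proof.* All constants below depend only on $(\eta,s,L)$. Note that $\alpha>0$ and $\|\hat x^k\|\le\omega$ for all $k$. Also $\hat z^k=0$ for $k\ge N$, $\gamma^N=\bar Y-\hat Y^N$, and $\gamma^k=0$ for $k>N$. Put
$$R_j=\max_{0\le k\le j}(\|x^k\|+\|e^k\|),\qquad\text{so that }R_0=0.$$

*Step 1: a one-step bound.* The reference satisfies
$$\hat Y^{k+1}=\operatorname{prox}_h(\hat Y^k+\gamma^k-K\hat x^{k+1}),\qquad\hat x^{k+1}=\operatorname{prox}_{f/\eta}(\hat x^{k+1}+K^*\hat Y^{k+1}/\eta).$$
Compare these with (3.2). Proximal maps are nonexpansive, and $e^{k+1}=y^k-\hat Y^{k+1}-Kd^k$. Hence
$$R_{j+1}\le C_1(R_j+\omega).\tag{6.2}$$

*Step 2: the negative part of $B$.* Suppose that $R:=R_{j+1}\le1$, and let $0\le k\le j$. Put $\hat Y^{-1}=0$, $G_{-1}=0$ and
$$\theta_k=\|\hat Y^{k+1}-\hat Y^k\|+\|\hat Y^k-\hat Y^{k-1}\|.$$
Since $\hat Y^{k+1}-\hat Y^k=\gamma^k-\hat z^k$, we have $\sum\theta_k^2\le C\omega^2$. For $Y=\hat Y^{k+1}$ and $i\in\{k-1,k,k+1\}$, Lemma 2.1 gives
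$$a_Y(x^i)\le\sqrt{8RG_i}+2R\theta_k,\qquad b_Y(x^i)\le G_i+R\theta_k .$$
Let $u=d^k$ or $u=d^k-d^{k-1}$. Then $\|u\|\le\min\{4R,\|d^k\|+\|d^{k-1}\|\}$. Since $a_Y$ and $b_Y$ are seminorms, (6.1) yields
$$B(u)\ge-CR\big(G_{k-1}+G_k+G_{k+1}+\theta_k^2+\|d^k\|^2+\|d^{k-1}\|^2\big).\tag{6.3}$$

*Step 3: summation.* Sum (4.1) over $0\le k\le j$. On the right side, $\Psi_0\le\eta\omega^2$, and the terms containing $\gamma^k$ contribute at most $2R\omega+\omega^2$. By Young's inequality, the inner products with $k<N$ contribute at most $\frac\alpha2\sum_{k\le j}\|d^k\|^2+C\omega^2$. Those with $k\ge N$, if any, telescope to
$$2\eta\langle x^{j+1}-x^N,\bar x-x^\circ\rangle\le4\eta R\omega .$$
On the left side, apply (6.3) to every occurrence of $B$, including the one in $\Psi_{j+1}$. Since $G_0=0$, we obtain
$$\|e^{j+1}\|^2+\eta\|x^{j+1}-x^\circ\|^2+\sum_{k=0}^j\Big[(\tfrac\alpha2-CR)\|d^k\|^2+(2-CR)G_{k+1}\Big]\le C(R\omega+\omega^2).\tag{6.4}$$
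Choose $R_*\in(0,1]$ with $CR_*\le\min\{\alpha/4,1\}$. If $R_{j+1}\le R_*$, then (6.4), applied at $j$ and at all smaller indices, gives $R_{j+1}^2\le C'(R_{j+1}\omega+\omega^2)$. Thus
$$R_{j+1}\le R_*\quad\Longrightarrow\quad R_{j+1}\le C_2\omega .\tag{6.5}$$

Take $\omega_0=R_*/(C_1(C_2+1))$. By induction, (6.2) and (6.5) give $R_j\le\min\{R_*,C_2\omega\}$ for all $j$. Then (6.4) gives $\sum\|d^k\|^2<\infty$, and Corollary 4.2 applies. $\square$

### 6.2. Arbitrary data

For the unscaled data, let $\varphi$ equal $h$ on $\mathcal Y$ and $+\infty$ elsewhere. Let $Y(t)$ be the trajectory in Lemma 2.2, and let $\mathcal C$ be its closure. Define
$$\chi=\max\{\|Ku\|^2:\ Y\in\mathcal C,\ \|u\|\le1,\ a_Y(u)=b_Y(u)=0\}.$$
This number is independent of $\beta$ and $\eta$, and $\chi\le2$. Equality holds only if, for some $Y\in\mathcal C$, a nonzero matrix $D$ satisfies $D=YD^TY$ and is supported on $\{|Y_{ij}|=\tau\}$. In other words, the active low-rank and sparse subspaces must intersect somewhere on $\mathcal C$.

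**Theorem 6.2.** *For arbitrary data of (1.1) and every $\eta>3\chi/4$, there is $\beta_0>0$ such that VASALM converges from the zero start for every $\beta\in(0,\beta_0]$.*

*Proof.* Choose $s$ with $\max\{\chi,\eta\}<s<4\eta/3$. There is $L$ such that (6.1) holds at every $Y\in\mathcal Y$ within distance $1/L$ of $\mathcal C$. Otherwise there would be $Y_j\in\mathcal Y$ approaching $\mathcal C$ and unit vectors $u_j$ with
$$2\ge\|Ku_j\|^2>s+j\big(a_{Y_j}(u_j)^2+b_{Y_j}(u_j)\big),$$
and a cluster point would give $\chi\ge s$.

Let $\bar Y=\lim Y(t)$, and let $(x^*,\bar Y)$ be a saddle point of the unscaled problem. Choose $t_0>0$ such that $\|Y(t)-\bar Y\|\le\omega_0/2$ for $t\ge t_0$. Put $N=\lceil t_0/\beta\rceil$ and $\hat Y^k=(\operatorname{prox}_{\beta\varphi})^k(0)$ for $k\le N$. By Lemma 2.2,
$$\max_{k\le N}\|\hat Y^k-Y(k\beta)\|=O(\sqrt\beta).$$
By (2.1), these points extend to reference triples for the scaled problem, with $\gamma^k=0$ for $k<N$. For $k>N$, use the scaled saddle point $(\beta x^*,\bar Y)$.

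The function $\beta h$ is $O(\beta)$-Lipschitz. Hence $\hat w^k$ and $\hat z^k=\hat Y^k-\hat Y^{k+1}$ (for $k<N$) are uniformly $O(\beta)$. So is $f(\hat x^k)=\langle\hat Y^k,K\hat x^k\rangle$, and therefore so is $\hat x^k$. With $x^\circ=0$ we obtain
$$\omega\le\omega_0/2+O(\sqrt\beta)+O(\beta\sqrt N)=\omega_0/2+O(\sqrt\beta).$$
Lemma 6.1 applies for all small $\beta$. $\square$

### 6.3. Incoherent data

Let
$$M=P_\Omega A^\natural+E^\natural+F,\qquad x^\natural=(A^\natural,E^\natural),$$
where $F\in\mathcal H$ is noise. Let $A^\natural=U\Sigma V^T$ be a reduced singular value decomposition, with rank $r\ge1$ and least singular value $\sigma_r$. Suppose that each row of $U$ and $V$ has squared norm at most $\nu$. Suppose that $E^\natural$ has support $\Gamma\subseteq\Omega$, with at most $\ell$ entries in each row and column.

Let $T$ be the range of the orthogonal projection $P_TX=UU^TX+XVV^T-UU^TXVV^T$. For a sampling rate $p\in(0,1]$, let $\mathcal G=p^{-1}P_TP_\Omega$ on $T$. Let $\vartheta\ge1$ be the norm of $\mathcal G^{-1}$ on $(T,\|\cdot\|_\infty)$, or one if that norm is smaller. Finally, put
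$$Q(t)_{ij}=\operatorname{sign}(E^\natural_{ij})\min\{t|E^\natural_{ij}|,\tau\},\qquad Q_\infty=\tau\operatorname{sign}(E^\natural),$$
and let $t_0$ be the least $t\ge1/(p\sigma_r)$ with $\|Q_\infty-Q(t)\|\le\varepsilon$. For $0<\varepsilon\le1/100$, our assumptions are:

* **(A1)** $\|\mathcal G-I\|\le\varepsilon p/r$ and $\nu\|p^{-1}\mathbf 1_\Omega-\mathbf 1\mathbf 1^T\|_2\le\varepsilon$, where $\mathbf 1_\Omega$ is the indicator matrix of $\Omega$.
* **(A2)** $\vartheta r^2\nu\ell\le\varepsilon^2p^2$ and $\tau\ge8\vartheta\nu/p$.
* **(A3)** Either (a) $\tau\sqrt{|\Gamma|}\le\varepsilon p$, or (b) $\sup_t\|Q(t)\|_2\le\varepsilon$ and $\int_0^\infty\|P_T\dot Q(t)\|\,dt\le\varepsilon p$.
* **(A4)** $(\sqrt r/p+\tau\sqrt{|\Gamma|})\|F\|\le\varepsilon\delta$ and $\delta t_0\le\varepsilon$.
* **(A5)** $\beta(\|A^\natural\|_*/p+\tau\|E^\natural\|_1+\|E^\natural\|)\le\varepsilon^2$.

Under full observation, (A1) holds with $p=\vartheta=1$. For $F=0$ and $\delta=0$, (A4) holds. Assumptions (A1)–(A4) are invariant under the scaling of Section 3.

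Call $(H,Q)$ *admissible* if $H=U\Xi V^T$ with $\Xi$ diagonal and $0\preceq\Xi\preceq I$, and $Q=Q_\infty$. In case (b) we also allow $Q=Q(t)$ for any $t\ge0$.

**Lemma 6.3.** *Assume (A1)–(A3). For $H\in T$ and $Q$ supported on $\Gamma$, there is a linear map $Y(H,Q)=Q+p^{-1}P_\Omega H+W(H,Q)$ with values in $\mathcal H$ such that*
$$P_TY(H,Q)=H,\qquad P_\Gamma Y(H,Q)=Q,\qquad\|W(H,Q)\|\le\frac{6\varepsilon}r\|H\|+\frac2p\|P_TQ\|.\tag{6.6}$$
*If $(H,Q)$ is admissible, then $Y(H,Q)\in\mathcal Y$ and $\|W(H,Q)\|\le8\varepsilon$. In that case, every $Y\in\mathcal Y$ with $\|Y-Y(H,Q)\|\le12\varepsilon$ satisfies*
$$\|Ku\|^2\le(1+52\varepsilon)\|u\|^2+2\|u\|a_Y(u)+\|u\|b_Y(u)\qquad\text{for all }u.\tag{6.7}$$

*Proof.* We use two standard estimates (cf. [9, 15]):
$$\|P_TP_\Gamma X\|_\infty\le3\nu\ell\|X\|_\infty\quad\text{for all }X,\qquad\|P_\Gamma X\|^2\le2\nu\ell\|X\|^2\quad\text{for }X\in T.\tag{6.8}$$
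For the first, the entries of $UU^T$ and $VV^T$ are at most $\nu$ in modulus, and $\|P_\Gamma X\|_2\le\ell\|X\|_\infty$. This bounds each of the three terms of $P_T$. For the second, split $X$ into the orthogonal parts $X_1=UU^TX$ and $X_2=X-X_1=X_2VV^T$. The Cauchy–Schwarz inequality, by columns for $X_1$ and by rows for $X_2$, gives $\|P_\Gamma X_i\|^2\le\nu\ell\|X_i\|^2$.

Let $\mathcal G_1=p^{-1}P_TP_{\Omega\setminus\Gamma}$ on $T$. By (A1), (A2) and (6.8), $\|\mathcal G_1-I\|\le2\varepsilon p/r$ and $\vartheta\|\mathcal G_1-\mathcal G\|_{\infty\to\infty}\le1/2$. Neumann series give
$$\|\mathcal G_1^{-1}\|\le2,\qquad\|\mathcal G_1^{-1}-I\|\le4\varepsilon p/r,\qquad\|\mathcal G_1^{-1}\|_{\infty\to\infty}\le2\vartheta .$$
Define $Y(H,Q)=Q+p^{-1}P_{\Omega\setminus\Gamma}\mathcal G_1^{-1}(H-P_TQ)$. Then
$$pW(H,Q)=-P_\Gamma H+P_{\Omega\setminus\Gamma}\big[(\mathcal G_1^{-1}-I)H-\mathcal G_1^{-1}P_TQ\big],$$
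and (6.6) follows.

Now let $(H,Q)$ be admissible. By (A3), $\|Q\|_2\le\varepsilon$ and $\|P_TQ\|\le\varepsilon p$, so $\|W(H,Q)\|\le8\varepsilon$. Since $\|H\|_\infty\le\nu$,
$$\|P_{\Gamma^c}Y(H,Q)\|_\infty\le2\vartheta(\nu+3\nu\ell\tau)/p\le\tau/2.\tag{6.9}$$
Put $S=p^{-1}\mathbf 1_\Omega-\mathbf 1\mathbf 1^T$, and let $\circ$ denote the entrywise product. As in [2], for unit vectors $\xi,\zeta$ and the columns $u_i,v_i$ of $U,V$,
$$|\xi^T(S\circ H)\zeta|\le\|S\|_2\sum_i\|\xi\circ u_i\|\,\|\zeta\circ v_i\|\le\nu\|S\|_2\le\varepsilon .$$
Therefore
$$\|Y(H,Q)-H\|_2\le10\varepsilon.\tag{6.10}$$
This difference lies in $T^\perp$, so its row and column spaces are orthogonal to those of $H$. Hence $\|Y(H,Q)\|_2\le1$, and $Y(H,Q)\in\mathcal Y$.

To prove (6.7), write $u=(A,E)$ and $X=HA^TH\in T$. Then $\|X\|\le\|A\|$ and $\|X\|_\infty\le\nu\|A\|\le\tau\|A\|/8$. Since $\|Y-H\|_2\le22\varepsilon$,
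$$\|A-X\|\le a_Y(u)+44\varepsilon\|A\|.$$
Let $J=\{(i,j)\notin\Gamma:|Y_{ij}|>3\tau/4\}$. By (6.9), $\sqrt{|J|}\le48\varepsilon/\tau$. Together with (6.8), this gives $\|P_{\Gamma\cup J}X\|\le8\varepsilon\|A\|$. Outside $\Gamma\cup J$ we have $\tau-|Y_{ij}|\ge\tau/4$, so the sum of $|X_{ij}E_{ij}|$ over those entries is at most $\frac12\|A\|b_Y(u)$. Thus
$$|\langle P_\Omega A,E\rangle|\le(a_Y(u)+52\varepsilon\|A\|)\|E\|+\tfrac12\|A\|b_Y(u).$$
Since $\|Ku\|^2\le\|u\|^2+2\langle P_\Omega A,E\rangle$, (6.7) follows. $\square$

We can now prove the main result.

**Theorem 6.4.** *For every $\eta>3/4$ there is $\varepsilon>0$, depending only on $\eta$, such that under (A1)–(A5) VASALM converges from the zero start. If $\delta=0$, then $(A^k,E^k)\to(A^\natural,E^\natural)$.*

*Proof.* Fix $s$ with $\max\{1,\eta\}<s<4\eta/3$, and put $L=\max\{1,2/(s-1)\}$. If $52\varepsilon\le(s-1)/2$, then (6.7) implies (6.1). It remains to construct a reference sequence covered by Lemma 6.3 with $\omega=O(\varepsilon)$. In this proof the constants in $O(\cdot)$ are absolute.

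After scaling, $\beta=1$ and $t_0\ge1$. Put $N=\lceil t_0\rceil$ and $x^\circ=x^\natural$. By (A4), $N\delta\le2\varepsilon$ and $\|F\|\le\varepsilon\delta$.

*Step 1: the path.* Let $H^0=Q^0=0$. For $1\le k\le N$, define
$$H^k=U\min\{kp\Sigma,I\}V^T,\qquad\hat A^k=A^\natural-(H^k-H^{k-1})/p,$$
$$(Q^k,\hat E^k)=\begin{cases}(Q_\infty,\ E^\natural)&\text{in case (a)},\\ (Q(k),\ E^\natural-Q(k)+Q(k-1))&\text{in case (b)}.\end{cases}$$
Put $\hat Y^k=Y(H^k,Q^k)$ and $\hat w^k=\zeta^k-M$, where $\zeta^k$ is a subgradient of $\delta\|\cdot\|$ at $\hat Y^k$ in $\mathcal H$.

The coefficient of $u_iv_i^T$ in $\hat A^k$ is nonnegative, and it vanishes unless the corresponding coefficient of $H^k$ is one. Likewise, $\hat E^k_{ij}\ne0$ implies $Q^k_{ij}=\tau\operatorname{sign}\hat E^k_{ij}$. By (6.6), $\operatorname{gap}_{\hat Y^k}(\hat x^k)=0$.

For $k<N$ we have
$$\hat z^k=K(\hat x^{k+1}-x^\natural)+\zeta^{k+1}-F,$$
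$$\gamma^k=W(H^{k+1}-H^k,Q^{k+1}-Q^k)+\zeta^{k+1}-F,$$
except that $\gamma^0$ has the additional term $Q_\infty$, of norm at most $\varepsilon$, in case (a). Moreover,
$$\sum_{k<N}\|H^{k+1}-H^k\|\le r,\qquad\sum_{k<N}\|P_T(Q^{k+1}-Q^k)\|\le\varepsilon p.$$
So (6.6) gives $\sum_{k<N}\|\gamma^k\|\le13\varepsilon$.

The $i$th coefficient of $H^k$ increases by at most $p\sigma_i$ per step and by at most one in total. The modulus of $Q(k)_{ij}$ increases by at most $|E^\natural_{ij}|$ per step and by at most $\tau$ in total. Hence
$$\sum_{k<N}\|\hat x^{k+1}-x^\natural\|^2\le\|A^\natural\|_*/p+\tau\|E^\natural\|_1\le\varepsilon^2,\qquad\sum_{k<N}\|\hat z^k\|^2=O(\varepsilon^2).$$
Let $Y_\infty=Y(UV^T,Q_\infty)$. Since $N\ge t_0$, we have $H^N=UV^T$ and $\|\hat Y^N-Y_\infty\|\le17\varepsilon$.

*Step 2: the saddle point for $\delta=0$.* Here $F=0$, and $(\bar x,\bar Y)=(x^\natural,Y_\infty)$ is a saddle point. Any solution $(A,E)$ has zero gap at $Y_\infty$. By (6.9) and (6.10), $E$ is then supported on $\Gamma$ and $A\in T$. Feasibility gives $\mathcal G_1(A-A^\natural)=0$, so $x^\natural$ is the only solution.

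*Step 3: the saddle point for $\delta>0$.* Let $(\bar x,\bar Y)$ be any saddle point, and let $\Pi$ be the projection onto $\mathcal Y$. For $t\ge t_0$, the pair $(tA^\natural-UV^T/p,\ tE^\natural-Q(t))$ has zero gap at $Y_\infty$. Its image under $K$ is
$$tKx^\natural-Y_\infty+W(UV^T,Q_\infty)+Q_\infty-Q(t).$$
By (2.1) and nonexpansiveness of $\Pi$,
$$\|\Pi(tKx^\natural)-Y_\infty\|\le9\varepsilon\qquad(t\ge t_0).\tag{6.11}$$

By (3.1), $M-\zeta\in N_{\mathcal Y}(\bar Y)$ for a subgradient $\zeta$ of $\delta\|\cdot\|$ at $\bar Y$. Hence $\bar Y=\Pi(\bar Y+t(M-\zeta))$ for all $t\ge0$. Taking $t=t_0$ and using (6.11), we get $\|\bar Y-Y_\infty\|\le\|\bar Y\|+11\varepsilon$. Since $\|Y_\infty\|\ge1$, it follows that $\|\bar Y\|\ge\varepsilon\ge\delta t_0$.

Now take $t=\|\bar Y\|/\delta\ge t_0$. Then $t\zeta=\bar Y$, so $\bar Y=\Pi(tM)$. Also $\|Y_\infty\|\le2(\sqrt r/p+\tau\sqrt{|\Gamma|})$. From (6.11) and (A4),
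$$\|\bar Y-Y_\infty\|\le9\varepsilon+\|\bar Y\|\|F\|/\delta\le11\varepsilon+\varepsilon\|\bar Y-Y_\infty\|.$$
Thus $\|\bar Y-Y_\infty\|\le12\varepsilon$.

*Step 4: conclusion.* Use $(\bar x,\bar Y,-K\bar x)$ as the reference for $k>N$. By Lemma 6.3, (6.1) holds at every $\hat Y^k$ with $k\ge1$. Also $\|\gamma^N\|\le29\varepsilon$. Since $x^\natural$ is feasible, $\|\bar A\|\le f(x^\natural)\le\varepsilon^2$, and $\|\bar E\|\le\|\bar A\|+\|M\|+\delta=O(\varepsilon)$. Therefore $\omega=O(\varepsilon)$. Lemma 6.1 applies once $\varepsilon$ is small in terms of $\eta$ alone. $\square$

*Remark.* Let $m=n$, $\nu=\mu r/n$ and $\tau=8\nu$, with full observation and no noise. Then (A1)–(A4) hold for arbitrary outliers occupying at most a fraction $\varepsilon^2/(64\mu^2r^3)$ of each row and column. The condition number of $A^\natural$ plays no role. If $\mu r$ is bounded and $\|E^\natural\|\le\frac12\|A^\natural\|_2$, then (A5) allows $\beta$ of order $1/\|M\|_2$. By (5.1), this order is optimal for every $\eta\in(3/4,3/2)$.

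### 6.4. Random observations

The assumptions hold in two standard settings. The second uses the weight $\tau$ and the distribution of outlier values from [19].

**Corollary 6.5.** *Fix $\eta>3/4$, $p\in(0,1]$, $\mu\ge1$ and $r\ge1$. There is $\rho>0$ with the following property. Let $m=n$, let $A^\natural$ be deterministic with $\nu=\mu r/n$, let the entries be observed independently with probability $p$, and let $\ell\le\rho n$. Suppose that either*

1. *$\tau=48(\mu r/p)^2/n$, and $E^\natural$ is otherwise arbitrary and may depend on $\Omega$; or*
2. *$\tau=1/\sqrt n$, and, given $\Omega$ and $\Gamma$, the nonzero entries of $E^\natural$ are independent and uniform on a common symmetric interval.*

*Then (A1)–(A3) hold with probability tending to one as $n\to\infty$. On this event, VASALM converges from the zero start whenever (A4) and (A5) hold.*

*Proof.* We use three published facts.

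* By [8, Theorem 4.1], $\|\mathcal G-I\|\le C\sqrt{\mu r\log n/(np)}$ with probability tending to one.
* By [16], a matrix $X$ with independent centered entries satisfies
$$\mathbb E\|X\|_2\le C\Big[\max_i\big(\textstyle\sum_j\mathbb EX_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EX_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EX_{ij}^4\big)^{1/4}\Big].$$
* By [3, Theorem 3.17], a convex 1-Lipschitz function of independent variables in $[-1,1]$ has variance at most 4.

The first two facts give (A1). Put $\mathcal R=I-\mathcal G$, so that $\mathcal G^{-1}=I+\mathcal R+\mathcal G^{-1}\mathcal R^2$. The first bound in (6.8), with $\Omega$ and $n$ in place of $\Gamma$ and $\ell$, gives $\|\mathcal R\|_{\infty\to\infty}\le1+3\mu r/p$. The projection onto $T$ of a coordinate matrix has squared norm at most $2\nu$, so
$$\|\mathcal G^{-1}\mathcal R^2\|_{\infty\to\infty}\le2n\sqrt{2\nu}\,\|\mathcal R\|^2=o(1).$$
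Hence $\vartheta\le6\mu r/p$. This gives (A2) in both cases, for small $\rho$ and large $n$. In the first case, $\tau\sqrt{|\Gamma|}\le48(\mu r/p)^2\sqrt\rho$, which gives (A3)(a).

In the second case, condition on $\Omega$ and $\Gamma$, and normalize the interval to $[-1,1]$. Let $X_v$ retain the entries of $E^\natural$ of modulus less than $1/v$. With $t=\tau v$, we have $\dot Q\,dt=\tau X_v\,dv$. The entries of $X_v$ are independent and centered. Their second and fourth moments are at most $\min\{1,v^{-3}\}$ and $\min\{1,v^{-5}\}$. Therefore
$$\tau\mathbb E\|P_TX_v\|\le\sqrt{2\mu r\rho}\,\min\{1,v^{-3/2}\},\qquad\tau\mathbb E\|X_v\|_2\le C\rho^{1/4}\min\{1,v^{-5/4}\}.$$
Both $\tau\|P_TX_v\|$ and $\tau\|X_v\|_2$ have variance at most $4/n$. By dominated convergence, their integrals over $v>0$ differ from their means by $o(1)$ in $L^1$. These means tend to zero with $\rho$, uniformly in $n$. Since $\sup_t\|Q(t)\|_2\le\int_0^\infty\tau\|X_v\|_2\,dv$, (A3)(b) follows. $\square$

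## 7. Sharpness

**Theorem 7.1.** *For every $\varepsilon\in(0,1/100]$ there is an instance satisfying (A1)–(A4) with the following property. For each $\eta\in(1/2,3/4]$, VASALM fails to converge from the zero start for all but countably many sufficiently small $\beta$.*

*Proof.* Take $m=n$, full observation, $F=0$, $\delta=0$ and $\tau=1/\sqrt n$. Let $A^\natural=uu^T$ with $u=(1,\dots,1,0)^T/\sqrt{n-1}$. Let $E^\natural$ have the single nonzero entry $E^\natural_{nn}=1$. For large $n$, (A1)–(A4) hold. All iterates are block diagonal, so their $(n,n)$ entries follow (1.2) for a $1\times1$ problem.

We use unscaled variables. Put $t=1/\eta\in[4/3,2)$, $e_k=E^k_{nn}$ and $\Lambda^k_{nn}=\tau+\beta l_k$. We claim that, for small $\beta$, $A^k_{nn}=0$ for all $k$ and
$$w_k=e_k+t(l_k+1-e_k),\qquad e_{k+1}=\max\{w_k,0\},\qquad l_{k+1}=l_k+1-e_{k+1},\tag{7.1}$$
with $e_0=0$ and $l_0=-\tau/\beta$.

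To verify this, consider the sequence defined by (7.1), with $\beta\le\tau$. It satisfies $e_1=0$ and
$$w_{k+1}=w_k+(t-1)e_k+t+(1-2t)e_{k+1}\le(t-1)e_k+t .$$
Hence $e_k,w_k\le c:=t/(2-t)$. The same identity gives $w_{k+1}\ge w_k$ if $w_k\le0$, and $w_{k+1}\ge-2c$ otherwise. So $\beta w_k\ge-t\tau$ for all $k$ when $\beta$ is small.

The value of $\tilde\Lambda^k_{nn}$ corresponding to (7.1) is $\tau+\beta(w_k-e_k)/t$. It lies in $[-\beta c,\tau+\beta c]\subset[-1,1]$, so the update of $A_{nn}$ returns zero. The update of $E_{nn}$ returns $\mathcal S_{t\tau/\beta}(t\tau/\beta+w_k)=\max\{w_k,0\}$. The claim follows by induction.

Whenever $e_{k+1}>0$, the vector $(e_k-1,l_k)^T$ is multiplied by
$$\mathsf L=\begin{pmatrix}1-t&t\\t-1&1-t\end{pmatrix},$$
whose eigenvalues are $z_\pm=1-t\pm\sqrt{t(t-1)}$. With $\kappa$ and $\varrho$ from (5.3), the number $e_k-1-\kappa l_k$ is then multiplied by $-\varrho$, and $\varrho\ge1$.

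If (7.1) converges, its limit is $(e,l)=(1,0)$. At the last index $k$ with $e_k=0$ we must therefore have $l_k=-1/\kappa$.

Fix $k$ and the pattern of zero and positive values among $e_1,\dots,e_k$. Then $l_k$ is an affine function of $l_0$. Its slope is the product, over the maximal runs of positive values, of
$$(\mathsf L^j)_{22}=\tfrac12(z_+^j+z_-^j),$$
where $j$ is the length of the run. Since $|z_-|>|z_+|$, no factor vanishes. Each of the countably many patterns thus admits at most one convergent value of $l_0=-\tau/\beta$. $\square$

The $1\times1$ problem in this proof has $\chi=1$. Hence the factor $3/4$ in Theorem 6.2 cannot be lowered either.

## 8. Conclusions

For (1.1), the threshold $\eta=3/2$ governs convergence from every start, and Theorem 5.1 settles its boundary case. From the origin and with a small fixed penalty, $\eta>3\chi/4$ suffices on arbitrary data. Under (A1)–(A5), any prescribed $\eta>3/4$ suffices, and this constant is optimal. In that regime the proximal term of VASALM can be removed. It remains open whether Theorem 6.4 extends to the full range of ranks for which [7] proves exact recovery, or to random noise with $\|F\|$ close to $\delta$.
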